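# On the $\Theta(d^{1/4}/K^{1/4})$ Convergence Rate of AdamW Measured by $\ell_2$ Norm in Every Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Dong and Lin proved that AdamW converges at the rate $O(\sqrt d/K^{1/4})$ in the $\ell_1$ norm, where $d$ is the dimension and $K$ is the number of iterations. This corresponds to the optimal $\ell_2$ rate of SGD if the gradients are dense, meaning that $\|\nabla f\|_1=\Theta(\sqrt d)\|\nabla f\|_2$. We ask in which norms AdamW matches SGD without this proviso, and whether a change of basis can enforce it. For their parameter setting and $K\ge\mathrm{poly}(d)$, we prove that the worst-case $\ell_p$ rate is $\Theta(\max\{d^{1/p-1/2},d^{1/4}\}/K^{1/4})$. Thus AdamW matches the guarantee of SGD exactly when $p\le4/3$. No change of basis helps. We construct one problem on which, in every orthonormal basis, randomly initialized AdamW drives its gradient onto a single coordinate for almost the entire run. Rescaling the learning rate and the momentum parameters does not move the threshold $4/3$. It can reduce the $\ell_2$ loss from $d^{1/4}$ to $d^{3/16}$, but not below $d^{1/8}$.

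## 1. Introduction

AdamW (Loshchilov & Hutter, 2019) combines the coordinate-wise step sizes of Adam (Kingma & Ba, 2015) with decoupled weight decay. Its guarantees and those of SGD are often stated in different norms. To compare them, put

$$
G_p=\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(x^k)\|_p,\qquad \delta=\left(\frac{\sigma^2L\Delta}{K}\right)^{1/4}.
$$

Here $L$ is the smoothness constant, $\sigma^2$ bounds the noise variance, and $\Delta$ bounds the initial gap. SGD achieves $G_2=O(\delta)$ (Ghadimi & Lan, 2013), which is optimal in high dimension (Arjevani et al., 2023). By Hölder's inequality it also achieves

$$
G_p=O\big(d^{1/p-1/2}\,\delta\big),\qquad 1\le p\le2. \tag{1}
$$

Li, Dong & Lin (2025) proved the case $p=1$ of (1) for AdamW. They connect it to the case $p=2$ through an *ideal case*, in which $\|\nabla f\|_1=\Theta(\sqrt d)\|\nabla f\|_2$ along the trajectory. They support this relation by experiments and by a calculation for Gaussian vectors.

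The Gaussian calculation suggests a way to guarantee the ideal case: write the problem in a random orthonormal basis. For SGD this works at every iteration. The iterates of AdamW, however, depend on the basis and could become aligned with it. This leads to our question.

> For which $p$ does AdamW satisfy (1), and can a choice of basis supply the remaining values of $p$?

**Algorithm 1** (AdamW for $\tau=1$, NAdamW for $\tau<1$). Given $x^1$ and $m^0=v^0=0$, for $k=1,\dots,K$ draw a stochastic gradient $g^k$ at $x^k$ and set

$$
\begin{aligned}
m^k&=\theta m^{k-1}+(1-\theta)g^k, & v^k&=\beta v^{k-1}+(1-\beta)(g^k)^2,\\
\widetilde m^k&=\tau m^k+(1-\tau)g^k, & x^{k+1}&=(1-\lambda\eta)x^k-\eta\,\widetilde m^k/\sqrt{v^k+\varepsilon}.
\end{aligned}
$$

This is the form analyzed by Li, Dong & Lin (2025), which has no bias correction.

### 1.1. Contribution

1. For the parameter setting of Li, Dong & Lin (2025) and polynomially large $K$, the worst-case rate is
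$$
G_p=\Theta\big(\max\{d^{1/p-1/2},\,d^{1/4}\}\,\delta\big),\qquad 1\le p\le\infty. \tag{2}
$$
Hence (1) holds if and only if $p\le4/3$.

2. The lower bounds hold in every orthonormal basis. On the main instance, AdamW itself reduces the ratio $\|\nabla f\|_1/\|\nabla f\|_2$ from $\Theta(\sqrt d)$ to $1+O(1/d)$.

3. The threshold $4/3$ persists when $\eta$, $1-\theta$ and $1-\beta$ are rescaled by arbitrary powers of $d$, subject to $\theta\le\beta$. We also give a rescaling that improves the $\ell_2$ rate to $O(d^{3/16}\delta)$ when $L\Delta\le\sigma^2$.

### 1.2. Notation and Assumptions

Products, quotients and roots of vectors are coordinate-wise, and $\|\cdot\|=\|\cdot\|_2$. The standard basis is $e_1,\dots,e_d$. We write $\xi^k=g^k-\nabla f(x^k)$ and $\alpha=1-\theta$. The symbol $\mathbb E_k$ denotes expectation given the history before $g^k$ is drawn. The constants $c,C,d_0$ and those in $O(\cdot)$ are positive and absolute. Throughout, $K\sigma^2\ge L\Delta$.

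**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz.

**Assumption 2.** $\mathbb E_k[\xi^k]=0$.

**Assumption 3.** $\mathbb E_k\|\xi^k\|^2\le\sigma^2$.

**Assumption 4.** $f(x^1)-\inf f\le\Delta$ and $\|x^1\|_\infty\le\frac58\sqrt{K\Delta/(dL)}$.

Worst cases are taken over all problems satisfying these assumptions. The *standard setting* is that of Li, Dong & Lin (2025, Theorem 2):

$$
\begin{gathered}
1-\theta=\sqrt{\frac{L\Delta}{K\sigma^2}},\qquad \theta\le\beta\le\sqrt\theta,\qquad \theta\le\tau\le1,\\
\eta=\sqrt{\frac{\Delta}{4KdL}},\qquad \varepsilon=\frac{\sigma^2}{d},\qquad 0\le\lambda\le\frac{\sqrt d}{10K^{3/4}}\left(\frac{L^3}{\sigma^2\Delta}\right)^{1/4}.
\end{gathered}
$$

## 2. Convergence Rate of AdamW Measured by $\ell_p$ Norm

We begin with the upper bound.

**Theorem 1.** *Under Assumptions 1–4 and the standard setting, for every $p\in[1,\infty]$,*

$$
G_p\le 8\max\{d^{1/p-1/2},\,d^{1/4}\}\,\delta+66\sqrt{\frac{dL\Delta}{K}}.
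$$

Once $K\ge dL\Delta/\sigma^2$, the second term is at most a constant times the first. The same argument gives a better bound if the noise is spread over the coordinates.

**Corollary 1.** *If in addition $\mathbb E\|\xi^k\|_\infty^2\le B\sigma^2/d$ for all $k$, then*

$$
G_2\le6(1+2B)^{1/4}\delta+66\sqrt{dL\Delta/K}.
$$

### 2.1. Optimality of the Convergence Rate in Every Basis

Our lower bounds cover a wider family of parameters. For $M\ge d$, call a setting *$M$-regular* if

$$
\frac{L\Delta}{\sigma^2},\quad \frac{\sqrt K\,\eta\sigma}{\Delta},\quad \sqrt K(1-\theta),\quad \sqrt K(1-\beta)\ \in\ \Big[\frac1M,\,M\Big]
$$

and

$$
\theta\le\beta,\qquad \theta\le\tau\le1,\qquad 0<\varepsilon\le\frac{\sigma^2}{d},\qquad 0\le\lambda\le\frac{M\sigma}{\Delta K^{3/4}}.
$$

For $d\ge4$, the standard setting is $M_0$-regular with $M_0=d\max\{L\Delta/\sigma^2,\ \sigma^2/(L\Delta)\}$. Some restriction on $\varepsilon$ and $\beta$ is necessary, because large $\varepsilon$ or $\beta=1$ turns the algorithm into momentum SGD.

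Let $Q$ be orthogonal. A problem with objective $f$ and oracle $g$, *written in the basis $Q$*, has objective $f_Q(x)=f(Q^\top x)$ and oracle $Qg(Q^\top x)$.

**Theorem 2.** *Let $d\ge d_0$, let the setting be $M$-regular, and let $K\ge M^C$. There are a function $f$, an oracle with bounded symmetric noise, a radius $\Lambda$, and a number $\gamma\ge0.105\sqrt{\sigma\Delta/(\eta K)}$ with the following property.*

*For every orthogonal $Q$, the problem written in the basis $Q$, with $x^1$ uniform on the sphere of radius $\Lambda$, satisfies Assumptions 1–4. With probability at least $1-d^{-1/5}$,*

$$
\big\|\nabla f_Q(x^k)-\gamma\,\mathrm{sign}(x_j^1)\,e_j\big\|_1\le\frac\gamma d\qquad\text{for all }d^{-1/5}K\le k\le K, \tag{3}
$$

*where $j=\arg\max_i|x_i^1|$. In particular, $G_p\ge0.1\sqrt{\sigma\Delta/(\eta K)}$ for every $p\in[1,\infty]$.*

For small $p$, the hard instance is a quadratic that is the same in all bases.

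**Theorem 3.** *Let $d$, $K$ and the setting be as in Theorem 2. Take $f(x)=\frac L2\|x\|^2$, $x^1=0$, and independent noise uniform on the sphere of radius $\sigma$. Then*

$$
G_p\ge c\,d^{1/p-1/4}\sqrt{\eta L\sigma}\qquad\text{for every }p\in[1,\infty].
$$

With the standard $\eta$, these two lower bounds have orders $d^{1/4}\delta$ and $d^{1/p-1/2}\delta$. Together with Theorem 1, they give the exact rate.

**Corollary 2.** *In the standard setting, with $d\ge d_0$ and $K\ge M_0^C$, the worst-case value of $G_p$ satisfies (2).*

### 2.2. A Random Basis Does Not Enforce the Ideal Case

Let $Q$ in Theorem 2 be Haar distributed. For any method that commutes with rotations, including momentum SGD with weight decay, $\nabla f_Q(x^k)$ has a rotation-invariant law. Lemma 1 of Li, Dong & Lin (2025) then gives

$$
\mathbb E\|\nabla f_Q(x^k)\|_1\ge\sqrt{2d/\pi}\;\mathbb E\|\nabla f_Q(x^k)\|_2
$$

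at every iteration. AdamW satisfies this at $k=1$. By (3), its two gradient norms later agree up to a factor $1+O(1/d)$ with high probability.

The polynomial loss in a random basis requires noise that depends on the iterate. Suppose instead that $g(x)=\nabla f(x)+\zeta$, where $\zeta$ is sampled independently from a fixed law. For Haar $Q$ we have $\mathbb E\|Q\zeta\|_\infty^2=O(\sigma^2\ln d/d)$. Corollary 1, with expectations taken over $Q$ as well, then has the leading term $O((\ln d)^{1/4}\delta)$.

### 2.3. The Range of $K$

The exponent $C$ produced by our proof is large, and we have not optimized it. Theorem 2 therefore does not conflict with the dense gradients that Li, Dong & Lin (2025) measure in neural networks, where $K\ll d$.

In that range, the standard setting can make little $\ell_2$ progress for a simpler reason, although the example depends on the basis. Their Lemma 2 gives $|\widetilde m_i^k|\le3\sqrt{v_i^k}$, so $|x_1^k|\le3\eta K$ when $x^1=0$. For $f(x)=\frac L2(x_1-\sqrt{2\Delta/L})^2$ and $K\le d/9$, every gradient has norm at least $0.9\sqrt{L\Delta}$.

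## 3. Extension to Other Learning Rates and Momentum Parameters

The bound of Theorem 2 decreases with $\eta$, while that of Theorem 3 increases. Their geometric mean does not depend on $\eta$, which proves the following.

**Corollary 3.** *For every $M$-regular setting with $d\ge d_0$ and $K\ge M^C$, the worst-case value of $G_p$ is at least $c\,d^{\frac1{2p}-\frac18}\delta$.*

For $4/3<p\le2$, this exceeds (1) by the factor $d^{\frac38-\frac1{2p}}$. In particular, no regular setting has a worst-case $\ell_2$ rate below $c\,d^{1/8}\delta$.

Tuning does recover part of the loss. It suffices to increase the learning rate and lengthen the momentum window by the same factor.

**Theorem 4.** *Let Assumptions 1–4 hold with $L\Delta\le\sigma^2$ and $K\ge4d\sigma^2/(L\Delta)$. Choose*

$$
\eta=d^{1/8}\sqrt{\frac{\Delta}{KdL}},\qquad 1-\theta=1-\beta=d^{-1/8}\sqrt{\frac{L\Delta}{K\sigma^2}},\qquad \varepsilon=\frac{\sigma^2}d,\qquad\tau=1,\qquad\lambda=0.
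$$

*Then $G_2=O(d^{3/16}\delta)$.*

Theorem 2 shows that this bound is tight for these parameters. We do not determine the best exponent over all regular settings. For $L\Delta\le\sigma^2$, it lies between $1/8$ and $3/16$.

## 4. Literature Comparisons

### 4.1. AdamW: Comparison with Li, Dong & Lin (2025)

Without the ideal case, their theorem gives $G_p=O(\sqrt d\,\delta)$. Theorem 1 improves this for every $p>1$. Its proof is a short deduction from two of their inequalities, restated as Lemma 4 below. The main technical work of this paper is in the lower bounds. Theorem 4 also needs a separate argument, because it violates their step-size condition $\eta\le(1-\theta)\sqrt\varepsilon/(2L)$ by a factor of order $d^{1/4}$.

Bernstein et al. (2018) already compared $\ell_1$ and $\ell_2$ guarantees through gradient density. Li, Dong & Lin (2026) use a nuclear-norm version of the ideal case for Shampoo. Jiang et al. (2025) prove $\ell_1$ lower bounds for SGD and AdaGrad. To our knowledge, neither the threshold $4/3$ nor a matching lower bound valid in every basis has appeared before.

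### 4.2. Adam: Comparison with Li, Rakhlin & Jadbabaie (2023)

These authors prove a high-probability $\ell_2$ bound under almost surely bounded noise. In the form computed by Li, Dong & Lin (2025, Section 4.3), it is $(G/\sqrt\varepsilon)^{5/8}\delta$ with $G\ge\sigma$. At $\varepsilon=\sigma^2/d$, the prefactor is at least $d^{5/16}$. Theorems 1 and 4 obtain $d^{1/4}$ and $d^{3/16}$ in expectation, assuming only bounded variance of the noise. Corollary 3 shows that a polynomial prefactor is unavoidable in regular settings.

### 4.3. Comparison with Work on Rotations

Xie et al. (2024) and Zhang et al. (2024) observe that random rotations slow Adam down on transformers. The latter also find that rotation makes the second moments more uniform. DePavia et al. (2025) and Singh (2026) study how the basis affects Adam's solutions and trajectories. Elhage et al. (2023) and He et al. (2024) give empirical evidence linking Adam to outlier coordinates.

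Theorem 2 concerns a problem that has no good basis. It proves that the optimizer selects a coordinate on its own, and that the resulting slowdown is, up to a constant, the largest that Theorem 1 permits.

## 5. Proof of Theorem 2

We first prove Theorem 2, using Lemmas 1–3 from Section 5.1. The remaining proofs follow in Sections 5.2–5.4.

Replacing $x$ by $\sigma x/\Delta$ and $f$ by $f/\Delta$, we may assume $\sigma=\Delta=1$ in all proofs. The notation $\widetilde O(\cdot)$ hides a fixed power of $M\ln K$. Since $K\ge M^C$, choosing $C$ large makes $\widetilde O(K^{-1/4})$ smaller than any prescribed fixed power of $1/M$.

**Proof.**

**(1). Constructing the Problem.**

Fix a unit vector $z$ and put $r=d^{-36}$. For $x\in\mathbb R^d$, let

$$
s=\langle z,x\rangle,\qquad\rho=\|x-sz\|.
$$

We identify subsets of the half-plane $\{(\rho,s):\rho>0\}$ with their preimages in $\mathbb R^d$. Define two *funnels*, with centers $0$ and $6z$:

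$$
S=\{3r\le\rho\le2,\ |s|\le\rho/2\},\qquad S'=S+6z.
$$

Consider the polygonal path

$$
(2,0)\to(r,0)\to(r,3)\to(3,3)\to(3,6)\to(3r,6).
$$

It runs inward through $S$, travels around, and runs inward through $S'$. Round each corner, within distance $r/2$, by a rescaled copy of one fixed smooth arc. The resulting curve has length at most $14+O(r)$.

Let $\ell$ be arc length along the curve and $\nu$ the signed distance from it. For a small absolute constant $c_0$, these are smooth coordinates on $|\nu|\le2c_0r$, with metric $J^2d\ell^2+d\nu^2$ and $|J-1|\le0.1$. Call $\{|\nu|\le c_0r\}$ the *tube*. Along the first and last segments, $\ell=\mathrm{const}-\rho$, and $\nu$ equals $s$ and $s-6$ respectively. Extend $\ell$ and $\nu$ to the funnels by these formulas.

Let $\psi$ be a smooth $[0,1]$-valued function that equals $1$ on $[3r,2]$, vanishes outside $[2r,5/2]$, and satisfies $|\psi'|\le2/r$ and $|\psi''|=O(r^{-2})$. On the funnels, and on the tube along the first and last segments, set

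$$
F=-\ell+\psi(\rho)\big(\sqrt{\rho^2+\nu^2}-\rho\big).
$$

On the rest of the tube, set $F=-\ell$. On each funnel, $F$ is the distance to the center plus a constant. On the tube, for small $c_0$,

$$
\nu\,\partial_\nu F\ge0,\qquad\partial_\ell F\le-1+O(c_0^2)\le-0.9. \tag{4}
$$

Next let $\chi$ equal $1$ on $[5r,1]$, vanish outside $[4r,3/2]$, and be linear on the two remaining intervals. On each funnel put $U(x)=\chi(\|y\|)\,y/\|y\|$, where $y$ is $x$ minus the center. On the rest of the tube put $U=0$.

These formulas extend consistently to the $c_0r$-neighborhood of the funnels and the tube. Multiply $F$ and $U$ by a smooth cutoff supported in that neighborhood and equal to $1$ near the funnels and the tube. Then, on all of $\mathbb R^d$,

$$
-15\le F\le1,\qquad\|U\|\le1,
$$

and $F$, $\nabla F$ and $U$ are $d^{O(1)}$-Lipschitz.

Define

$$
\varepsilon_0=\varepsilon+\frac1{2d},\qquad \kappa=\frac1{2\varepsilon_0}\in\Big[\frac d3,\,d\Big],\qquad \gamma^2=\frac{\sqrt{d\varepsilon_0}}{64\eta K},\qquad\Lambda=\frac1{16\gamma}.
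$$

Since $d\varepsilon_0\ge1/2$, we have $\gamma\ge0.105/\sqrt{\eta K}$. The problem is

$$
f(x)=\gamma\Lambda F(x/\Lambda),\qquad g(x)=\nabla f(x)+\frac{\zeta_0\,U(x/\Lambda)+\zeta}{\sqrt2}. \tag{5}
$$

Here $\zeta_0$ is a uniform sign and $\zeta$ is an independent uniform unit vector. Both are drawn afresh at each call.

Assumptions 2 and 3 are immediate. The gradient of $f$ has Lipschitz constant $\widetilde O(K^{-1/2})\le L$. Also $\sup f-\inf f\le1$ and $\Lambda=\widetilde O(K^{1/4})$, which gives Assumption 4.

Writing (5) in the basis $Q$ gives a problem of the same form with $Qz$ in place of $z$. It therefore suffices to prove (3) for $Q=I$ and an arbitrary unit vector $z$.

**(2). Passing to a Perturbed Flow.**

Put $u=x^1/\Lambda$, $T=\sqrt d/4$, and

$$
b(X)=-\frac{\nabla F(X)}{\sqrt{1+\kappa U(X)^2}}.
$$

By Lemma 3, with probability at least $1-2/K$ there is a piecewise linear path $X$ on $[0,T]$ such that

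$$
X(0)=u,\qquad\|X'-b(X)\|\le r^2,\qquad \Big\|X\Big(\tfrac{(k-1)T}{K}\Big)-\frac{x^k}{\Lambda}\Big\|=\widetilde O(K^{-1/4}). \tag{6}
$$

Assume this event and the event of Lemma 1. Both occur with probability at least $1-d^{-1/5}$ when $d$ is large. The remaining argument is deterministic, and differential inequalities are understood almost everywhere.

When $X$ is in a funnel, let $y$ be its position relative to the center and let $R=\|y\|$. Then

$$
b_i(X)=-\frac{y_i}{\sqrt{R^2+\kappa\chi(R)^2y_i^2}},\qquad R'\le-\frac1{\sqrt{1+\kappa}}+r^2<0. \tag{7}
$$

**(3). Selecting a Coordinate in the First Funnel.**

By Lemma 1(c), $u$ lies in the interior of $S$. Let $t_1$ be the first time at which $R=4r$ or $X$ reaches the boundary of $S$, capped at $T$. Using the function $R(t)$ of this path, define $w$ on $[0,t_1]$ by

$$
w(0)=u,\qquad w_i'=-\phi_t(w_i),\qquad \phi_t(a)=\frac{a}{\sqrt{R(t)^2+\kappa\chi(R(t))^2a^2}}.
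$$

Each $\phi_t$ is odd, increasing and Lipschitz. Monotonicity, (6) and (7) give $\|X-w\|'\le r^2$, so

$$
\|X-w\|\le r^2T\le r/d. \tag{8}
$$

All coordinates of $w$ solve the same scalar equation. Hence their signs and the order of their absolute values are preserved. Lemma 1(c) and (8) now yield

$$
|\langle X,z\rangle|\le2d^{-1/4}R. \tag{9}
$$

Since $4r\le R\le1$, the path cannot reach the boundary of $S$ during $[0,t_1]$.

Let $a_1=|w_j|$ and $a_2$ be the two largest absolute coordinates of $w$. Put $B_i=\sqrt{R^2+\kappa\chi(R)^2a_i^2}$, so that $(\ln a_i)'=-1/B_i$. By (8), $R^2\le2da_1^2$. Thus $a_1'\le-1/\sqrt{3d}$, and Lemma 1(a) gives

$$
t_1\le\sqrt3\,d^{1/4}<T.
$$

Consequently $R(t_1)=4r$.

The relative gap $q=a_1^2/a_2^2-1$ satisfies

$$
q'=2(1+q)\Big(\frac1{B_2}-\frac1{B_1}\Big)\ge0.
$$

While $R\ge5r$, we have $\chi(R)=1$ and $B_1^2\le(2d+\kappa)a_1^2\le7\kappa a_1^2$. During that time,

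$$
q'\ge(1+q)\frac{\kappa(a_1^2-a_2^2)}{B_1^3}=\frac{q\,\kappa a_1^2}{B_1^3}\ge\frac{q}{7B_1}.
$$

So $q\,a_1^{1/7}$ is nondecreasing until $R=5r$, at which point $a_1\le6r$. We have $a_1(0)\ge d^{-1/2}$, and $q(0)\ge d^{-3}$ by Lemma 1(b). Therefore

$$
q(t_1)\ge d^{-3}\left(\frac{d^{-1/2}}{6r}\right)^{1/7}\ge d^2.
$$

This gives $a_2\le a_1/d$ at time $t_1$. Writing $e=\mathrm{sign}(u_j)e_j$, we conclude that

$$
X(t_1)/\|X(t_1)\|=e+O(d^{-1/2}). \tag{10}
$$

**(4). Transporting the Direction through the Tube.**

By (9), $|\nu|\le8d^{-1/4}r\le c_0r/2$ at time $t_1$. Follow the path from $t_1$ until it leaves the tube, reaches $\|X-6z\|=3/2$, or reaches time $T$. By (7), it cannot re-enter the part of $S$ where $\|X\|>4r$. Thus $U(X)=0$ and $b(X)=-\nabla F(X)$ throughout this period.

Let $\omega=(X-sz)/\rho$. Since $\nabla F(X)$ lies in the span of $\omega$ and $z$, (4) and (6) give

$$
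\ell'\ge-J^{-2}\partial_\ell F-2r^2\ge\frac12,\qquad|\nu|'\le r^2,\qquad\|\omega'\|\le\frac{r^2}{\rho}=O(r).
$$

The path therefore stays in the tube and reaches $\|X-6z\|=3/2$ at a time $t_2\le t_1+30$. Meanwhile $\omega$ changes by $O(r)$. By (9) and (10), $\omega(t_1)=e+O(d^{-1/4})$. Hence $y=X-6z$ satisfies

$$
y(t_2)=\tfrac32e+O(d^{-1/4}). \tag{11}
$$

**(5). Bounding the Speed in the Second Funnel.**

As long as $X\in S'$ and $R\ge1/4$, (7) gives $R\le3/2$ and, for every $i$,

$$
|y_i|'\le-\frac{|y_i|}{3/2+\sqrt d\,|y_i|}+r^2\le-\frac13\min\{|y_i|,d^{-1/2}\}+r^2. \tag{12}
$$

By (11) and (12), the coordinates other than $j$ keep a total $\ell_2$ norm of $O(d^{-1/4})$. Lemma 1(c), applied to $e$, gives $|z_j|\le d^{-1/4}$. So $|\langle y,z\rangle|=O(d^{-1/4})$, and $X$ remains in the interior of $S'$.

Whenever $|y_j|\le0.9$, we have $R\le1$ and $\chi(R)=1$. Then $|y_j'|\le\kappa^{-1/2}+r^2\le2/\sqrt d$. It follows that

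$$
|y_j|\ge0.9-2T/\sqrt d=0.4.
$$

Thus $R$ never reaches $1/4$, and these estimates hold on all of $[t_2,T]$.

For $i\ne j$, (12) reduces $|y_i|$ to $d^{-1/2}$ in time $O(d^{1/4})$. It then reduces $|y_i|$ to $d^{-3}$ in a further time $O(\ln d)$, and keeps it below that level. Since $\nabla F(X)=y/R$, there is a time $t_3=O(d^{1/4})$ such that

$$
\|\nabla F(X(t))-e\|_1=O(d^{-2})\qquad\text{for }t_3\le t\le T.
$$

We have $t_3/T=O(d^{-1/4})$, and $\nabla F$ is $d^{O(1)}$-Lipschitz. The last estimate in (6) therefore proves (3). Finally, for large $d$,

$$
G_p\ge G_\infty\ge(1-d^{-1/5})^2(1-1/d)\,\gamma\ge0.1/\sqrt{\eta K}.\qquad\blacksquare
$$

**Remark 1. Finding an Axis.** Radial noise makes $v_i$ largest where $|x_i|$ is largest. During inward motion, the leading coordinate therefore shrinks at the smallest relative rate. This amplifies the small asymmetry of a random starting point until one coordinate dominates.

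**Remark 2. The Exponent $1/4$.** In the second funnel, the noise along $e_j$ has size of order $\sigma$, compared with $\sigma/\sqrt d$ for spread noise. The effective step size in the only descent direction is thus smaller by a factor of order $\sqrt d$. The gap $\Delta$ then sustains, for $K$ steps, a gradient that is larger by a factor of order $d^{1/4}$.

### 5.1. Supporting Lemmas

The first lemma collects the properties of the initial point. Part (c) is what allows $z$ to be arbitrary.

**Lemma 1.** *Fix a unit vector $z$, and let $u$ be uniform on the unit sphere. Let the permutation $\pi$ order the coordinates of $u$ by decreasing absolute value. With probability $1-O(d^{-1/4}\ln d)$, the following hold.*

*(a) $\|u\|_\infty\le d^{-1/4}$.*

*(b) $u_{\pi(1)}^2/u_{\pi(2)}^2\ge1+d^{-3}$.*

*(c) Every vector $w=\sum_ia_i\,\mathrm{sign}(u_{\pi(i)})e_{\pi(i)}$ with $a_1\ge\dots\ge a_d\ge0$ satisfies $|\langle w,z\rangle|\le d^{-1/4}\|w\|$.*

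**Proof.** Since $\mathbb Eu_i^6\le15/d^3$, Markov's inequality and a union bound show that (a) fails with probability at most $15d^{-1/2}$. The ratio of two distinct coordinates of $u$ is standard Cauchy. A union bound over pairs shows that (b) fails with probability at most $1/d$.

For (c), the permutation $\pi$ is uniform, and the signs are uniform and independent of each other and of $\pi$. Split the ranks into blocks $2^l\le i<2^{l+1}$. Let $Z_l$ be the largest absolute partial sum of $\mathrm{sign}(u_{\pi(i)})z_{\pi(i)}$ within block $l$. Doob's inequality, applied conditionally on $\pi$, gives $\mathbb EZ_l^2\le4\cdot2^l/d$. Summation by parts in each block gives

$$
|\langle w,z\rangle|\le\sum_la_{2^l}Z_l\le\|w\|\sum_l2^{-l/2}Z_l.
$$

The last sum does not depend on $w$, and its mean is at most $2(1+\log_2d)/\sqrt d$. Markov's inequality proves (c). $\blacksquare$

Put $k_0=\lceil2M\sqrt K\ln K\rceil$. In an $M$-regular setting, $\theta^{k_0}\le\beta^{k_0}\le K^{-2}$.

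**Lemma 2.** *In an $M$-regular setting, $|\widetilde m_i^k|\le2M\sqrt{v_i^k}$. Suppose also that $\|\xi^k\|\le2$ almost surely. Then, with probability at least $1-1/K$, both*

$$
\alpha\sum_{t\le k}\theta^{k-t}\xi_i^t\qquad\text{and}\qquad(1-\beta)\sum_{t\le k}\beta^{k-t}\big((\xi_i^t)^2-\mathbb E_t(\xi_i^t)^2\big)
$$

*are $\widetilde O(K^{-1/4})$ for all $i\le d$ and $k\le K$.*

**Proof.** By Cauchy–Schwarz and $\theta\le\beta$,

$$
(m_i^k)^2\le\alpha\sum_{t\le k}\theta^{k-t}(g_i^t)^2\le\frac{\alpha}{1-\beta}v_i^k\le M^2v_i^k.
$$

Also $(1-\tau)^2(g_i^k)^2\le\alpha^2v_i^k/(1-\beta)\le M^2v_i^k$. This proves the first claim.

For fixed $i$ and $k$, each displayed sum is a weighted sum of bounded martingale differences. Its squared weights add up to at most $M/\sqrt K$. Azuma's inequality and a union bound prove the second claim. $\blacksquare$

The next lemma is a quantitative form of the ODE method of stochastic approximation (see Benaïm, 1999).

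**Lemma 3.** *For problem (5), with probability at least $1-2/K$, there is a piecewise linear path satisfying (6).*

**Proof.** Write $X_k=x^k/\Lambda$ and

$$
V_i(X)=\tfrac12\big(U_i(X)^2+1/d\big),\qquad D(X)=\sqrt{\varepsilon+V(X)}=\sqrt{\varepsilon_0}\,\sqrt{1+\kappa U(X)^2}.
$$

Then $\mathbb E_k(\xi^k)^2=V(X_k)$, and $\|\nabla f\|=\widetilde O(K^{-1/4})$ everywhere. On the event of Lemma 2,

$$
\begin{gathered}
m^k=\widetilde O(K^{-1/4}),\qquad \widetilde m^k-m^k=\widetilde O(K^{-1/2}),\\
v^k=(1-\beta)\sum_{t\le k}\beta^{k-t}V(X_t)+\widetilde O(K^{-1/4}).
\end{gathered}\tag{13}
$$

In particular, $v_i^k\ge1/(4d)$ for $k\ge k_0$.

We have $\eta/\Lambda=\widetilde O(K^{-3/4})$. So the vector $X_{k+1}-(1-\eta\lambda)X_k$ is $\widetilde O(K^{-3/4})$ for $k<k_0$, by Lemma 2, and $\widetilde O(K^{-1})$ for $k\ge k_0$. Hence $X_k=\widetilde O(1)$ and $\eta\lambda X_k=\widetilde O(K^{-5/4})$. Any $k_0$ consecutive steps therefore move $X_k$ by $\widetilde O(K^{-1/4})$.

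Since $V$ is $d^{O(1)}$-Lipschitz, (13) now gives $v^k=V(X_k)+\widetilde O(K^{-1/4})$ for $k\ge k_0$. For such $k$,

$$
X_{k+1}-X_k=-\frac\eta\Lambda\,\frac{m^k}{D(X_k)}+\widetilde O(K^{-5/4}).
$$

Substitute the identity

$$
m^k=\nabla f(x^k)+\xi^k-\frac\theta\alpha(m^k-m^{k-1})
$$

and sum from $k_0$. The three terms contribute as follows.

- The gradient term contributes $h\,b(X_k)$ per step, where $h=\eta\gamma/(\Lambda\sqrt{\varepsilon_0})=T/K$.
- By Azuma's inequality, with probability at least $1-1/K$ all partial sums of $\xi^k/D(X_k)$ are $\widetilde O(\sqrt K)$. The noise term thus contributes $\widetilde O(K^{-1/4})$ in total.
- The vector $1/D(X_k)$ changes by $\widetilde O(K^{-1})$ per step. By summation by parts, all partial sums of $(m^k-m^{k-1})/D(X_k)$ are $\widetilde O(K^{-1/4})$. The last term thus contributes $\widetilde O(K^{-1/2})$ in total.

The first $k_0$ steps add an error of $\widetilde O(K^{-1/4})$. Uniformly in $k\le K$, we obtain

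$$
X_k=X_1+h\sum_{t<k}b(X_t)+\widetilde O(K^{-1/4}).
$$

Let $X$ start at $X_1$ and have slope $b(X_k)$ on $[(k-1)h,kh]$. On that interval, $\|X-X_k\|=\widetilde O(K^{-1/4})$. Since $b$ is $d^{O(1)}$-Lipschitz, (6) follows. $\blacksquare$

The last lemma restates two estimates of Li, Dong & Lin (2025). Starting from $\widetilde v^0=n^0=0$, define

$$
\begin{aligned}
\widetilde v^k&=\beta\widetilde v^{k-1}+2(1-\beta)\big(\nabla f(x^k)^2+(\xi^k)^2\big),\\
n^k&=\beta n^{k-1}+2(1-\beta)(\xi^k)^2,
\end{aligned}
$$

and let $A_k=\sum_i|\nabla_if(x^k)|^2/\sqrt{\widetilde v_i^k+\varepsilon}$.

**Lemma 4** (Li, Dong & Lin, 2025). *Under Assumptions 1–4 and the standard setting,*

$$
\bar A:=\frac1K\sum_{k=1}^K\mathbb EA_k\le33\sqrt{\frac{dL\Delta}{K}},\qquad \sum_{k=1}^K\Big\|\sqrt{\widetilde v^k+\varepsilon}-\sqrt{n^k+\varepsilon}\Big\|_1\le4\sum_{k=1}^KA_k.
$$

The first estimate concludes step (2) in the proof of their Theorem 2, with $f^*=f(x^1)-\Delta$. The second follows by summing the coordinate-wise inequality in the proof of their Lemma 4.

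### 5.2. Proof of Theorem 1 and Corollary 1

**Proof.** Since $G_p\le G_2$ for $p\ge2$, assume $p\in[1,2]$. Define $q\in[1,\infty]$ by $2/p=1+1/q$. Hölder's inequality gives

$$
\|\nabla f(x^k)\|_p^2\le A_k\,\big\|\sqrt{\widetilde v^k+\varepsilon}\big\|_q.
$$

By Cauchy–Schwarz and Lemma 4,

$$
G_p\le\sqrt{\bar A\,N_q}+2\bar A,\qquad N_q=\frac1K\sum_{k=1}^K\mathbb E\big\|\sqrt{n^k+\varepsilon}\big\|_q. \tag{14}
$$

Assumption 3 and $\varepsilon=1/d$ give $\mathbb E\|\sqrt{n^k+\varepsilon}\|_2^2\le3$. Hence $N_q\le\sqrt3\,d^{\max\{1/q-1/2,\,0\}}$. This exponent vanishes exactly when $q\ge2$, that is, when $p\ge4/3$. Substituting this bound and $\bar A\le33\sqrt d\,\delta^2$ into (14) proves Theorem 1.

For Corollary 1, we have $\mathbb E\|n^k\|_\infty\le2B/d$, so $N_\infty\le\sqrt{(1+2B)/d}$. Apply (14) with $p=2$. $\blacksquare$

### 5.3. Proof of Theorem 3

**Proof.** Fix a coordinate $i$ and write $y_k=Lx_i^k$, $m_k=m_i^k$ and $\xi_k=\xi_i^k$. Put

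$$
\mu=\frac{\eta L}{\sqrt{\varepsilon+1/d}}\ge\eta L\sqrt{d/2},\qquad W=\Big\lceil\frac1{\min\{\alpha,\mu\}}\Big\rceil.
$$

The numbers $\alpha$, $\mu$ and $1/W$ all lie within a factor $M^{O(1)}$ of $K^{-1/2}$. Since $G_p\ge d^{1/p-1}G_1$, it suffices to prove

$$
\frac1K\sum_{k=1}^K\mathbb E|y_k|\ge c\sqrt{\mu/d}. \tag{15}
$$

For an integer $a$ with $k_0<a\le K-W$, consider the windows $I=\{a,\dots,a+W\}$ and $I^+=\{a-k_0,\dots,a+W\}$. Let $Y$ and $Y^+$ be the averages of $|y_k|$ over these windows. We show that $\mathbb E[Y+Y^+]\ge c\sqrt{\mu/d}$. There are at least $K/2$ choices of $a$, and each $k$ receives total weight at most $2$. Summing over $a$ will therefore give (15).

**(1). Linearizing on a Window.**

Work on the event of Lemma 2 and suppose that $Y^+\le\sqrt\mu$. Then $\sum_{k\in I^+}|y_k|=\widetilde O(K^{1/4})$.

The update bound in Lemma 2 gives $|y_k|=\widetilde O(\sqrt K)$ and $|y_{k+1}-y_k|=\widetilde O(K^{-1/2})$ for all $k$. Hence $|y_k|=\widetilde O(1)$ on $I^+$, and $\sum_{k\in I^+}y_k^2=\widetilde O(K^{1/4})$.

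For $k\in I$, the iterations before $I^+$ have total weight at most $K^{-2}$ in both moving averages. Thus

$$
m_k=\widetilde O(K^{-1/4}),\qquad\widetilde m_i^k-m_k=\widetilde O(K^{-1/2}),\qquad v_i^k=1/d+\widetilde O(K^{-1/4}).
$$

It follows that $E_k:=y_{k+1}-y_k+\mu m_k$ is $\widetilde O(K^{-1})$ on $I$. Eliminating $m_k$ with the momentum recursion gives

$$
y_{k+1}-2y_k+y_{k-1}+\alpha(y_k-y_{k-1})+\mu\alpha y_k=-\mu\alpha\xi_k+E_k-\theta E_{k-1}. \tag{16}
$$

**(2). Testing at the Resonant Frequency.**

If $\mu\le\alpha$, let $\omega=0$. Otherwise choose $\omega\in(0,\pi)$ with $2-2\cos\omega=\mu\alpha$. Fix a nonzero smooth function $\psi_0$ supported in $[1/4,3/4]$, and put

$$
\varphi_k=\psi_0\Big(\frac{k-a}W\Big)\exp(\mathrm i\omega k).
$$

Multiply (16) by $\varphi_k$ and sum over $k$. The coefficient of $y_k$ becomes

$$
\varphi_{k-1}-2\varphi_k+\varphi_{k+1}+\alpha(\varphi_k-\varphi_{k+1})+\mu\alpha\varphi_k.
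$$

If $\mu\le\alpha$, this is $O(W^{-2}+\alpha/W+\mu\alpha)$. If $\mu>\alpha$, the choice of $\omega$ cancels the last term and leaves $O(W^{-2}+\omega/W+\alpha\omega)$. In both cases the coefficient is $O(\alpha\sqrt{\mu/W})$.

The coefficient of $E_k$ is $\varphi_k-\theta\varphi_{k+1}=\widetilde O(K^{-1/2})$. Consequently,

$$
\mu\alpha\Big|\sum_k\varphi_k\xi_k\Big|\le O\big(\alpha\sqrt{\mu W}\big)\,Y+\widetilde O(K^{-1}). \tag{17}
$$

The $\xi_k$ are independent and centered, with $\mathbb E\xi_k^2=1/d$ and $\mathbb E\xi_k^4\le3/d^2$. By the Paley–Zygmund inequality, $|\sum_k\varphi_k\xi_k|\ge c\sqrt{W/d}$ with probability at least $c$. On this event, the left side of (17) is at least $K^{-3/4}M^{-O(1)}$ and absorbs the error term.

So with probability at least $c-1/K$, either $Y^+>\sqrt\mu$ or $Y$ is at least a constant times $\sqrt{\mu/d}$. This proves the required bound on $\mathbb E[Y+Y^+]$. $\blacksquare$

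### 5.4. Proof of Theorem 4

We use the sum of the objective and a preconditioned kinetic energy. Barakat & Bianchi (2021) use a Lyapunov function of this kind for continuous-time Adam.

**Proof.** Put $\mu=\eta L\sqrt d$. The hypotheses give

$$
L\le1,\qquad\alpha\le\mu\le\tfrac12,\qquad\mu/\alpha=d^{1/4},\qquad\eta\alpha\sqrt d=1/K.
$$

Let $D^k=\sqrt{v^k+\varepsilon}$ and $P_k=\sum_i(m_i^k)^2/D_i^k$, and set $x^0=x^1$. Since $D^k\ge\sqrt\theta D^{k-1}$ and $D^{k-1}\ge d^{-1/2}$,

$$
\mathbb E_kP_k\le\theta^{3/2}P_{k-1}+2\alpha\sqrt\theta\,\Big\langle\nabla f(x^k),\frac{m^{k-1}}{D^{k-1}}\Big\rangle+\frac{\alpha^2\sqrt d}{\sqrt\theta}\big(1+\|\nabla f(x^k)\|^2\big).
$$

We have $\|x^k-x^{k-1}\|^2\le\eta^2\sqrt d\,P_{k-1}$. Smoothness, applied at $x^k$, gives

$$
\eta\Big\langle\nabla f(x^k),\frac{m^{k-1}}{D^{k-1}}\Big\rangle\le f(x^{k-1})-f(x^k)+\frac{\eta\mu}2P_{k-1}.
$$

Write $\Phi_k=\mathbb Ef(x^k)-\inf f$. Then $\mathbb E\|\nabla f(x^k)\|^2\le2L\Phi_k\le2\Phi_k$. Combine the two displays, use $\theta^{3/2}+\alpha\mu\le1-\alpha/2$, and sum:

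$$
\frac\alpha2\sum_{t\le k}\mathbb EP_t+\frac{2\alpha\sqrt\theta}\eta(\Phi_k-\Phi_1)\le\frac{\alpha^2\sqrt d}{\sqrt\theta}\sum_{t\le k}(1+2\Phi_t). \tag{18}
$$

Dropping the first sum gives $\Phi_k\le1+\frac1K\sum_{t\le k}(1+2\Phi_t)$. Since $K\ge4$, Grönwall's inequality yields $\Phi_k=O(1)$. Hence $\mathbb E\|D^k\|^2=O(1)$, and (18) gives

$$
\frac1K\sum_{k=1}^K\mathbb EP_k=O(\alpha\sqrt d).
$$

Using $\|m^k\|^2\le P_k\|D^k\|$, the bound on $\|x^k-x^{k-1}\|$, and Cauchy–Schwarz, we obtain

$$
\frac1K\sum_{k=1}^K\mathbb E\|m^k\|=O(d^{1/4}\sqrt\alpha),\qquad\frac LK\sum_{k=1}^K\mathbb E\|x^k-x^{k-1}\|=O(\mu\sqrt\alpha).
$$

Finally, unrolling the momentum recursion gives

$$
\nabla f(x^k)-m^k=\theta^k\nabla f(x^1)+\sum_{t=2}^k\theta^{k-t+1}\big(\nabla f(x^t)-\nabla f(x^{t-1})\big)-\alpha\sum_{t\le k}\theta^{k-t}\xi^t.
$$

The last term has second moment at most $\alpha$. Therefore

$$
G_2=O\Big(d^{1/4}\sqrt\alpha+\frac{\sqrt L}{\alpha K}+\frac\mu\alpha\sqrt\alpha+\sqrt\alpha\Big)=O(d^{3/16}\delta),
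$$

where we used $\sqrt\alpha=d^{-1/16}\delta$ and $K\ge1/L$. $\blacksquare$

## Conclusion

AdamW has the worst-case $\ell_p$ guarantee of SGD for $p\le4/3$, with no assumption on gradient density. For $4/3<p\le2$ it loses a polynomial factor in the dimension, and neither a change of basis nor a regular retuning removes this loss. In the standard setting the loss in $\ell_2$ is exactly of order $d^{1/4}$, and it is attained on a problem where AdamW makes its own gradient sparse.

Two questions remain open. The first is the best $\ell_2$ exponent under tuning, which we have placed between $1/8$ and $3/16$ when $L\Delta\le\sigma^2$. The second is whether the slowdown in a random basis can already occur for $K\ll d$.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
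- A. Barakat and P. Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. *SIAM Journal on Optimization*, 2021.
- M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.
- A. DePavia, V. Charisopoulos and R. Willett. How do simple rotations affect the implicit bias of Adam? arXiv:2510.23804, 2025.
- N. Elhage, R. Lasenby and C. Olah. Privileged bases in the transformer residual stream. *Transformer Circuits Thread*, 2023.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
- B. He, L. Noci, D. Paliotta, I. Schlag and T. Hofmann. Understanding and minimising outlier features in transformer training. *NeurIPS*, 2024.
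- R. Jiang, D. Maladkar and A. Mokhtari. Provable complexity improvement of AdaGrad over SGD: Upper and lower bounds in stochastic non-convex optimization. *COLT*, 2025.
- D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.
- Haochuan Li, A. Rakhlin and A. Jadbabaie. Convergence of Adam under relaxed assumptions. *NeurIPS*, 2023.
- Huan Li, Y. Dong and Z. Lin. On the $O(\sqrt d/K^{1/4})$ convergence rate of AdamW measured by $\ell_1$ norm. arXiv:2505.11840, 2025. Extended version, including NAdamW.
- Huan Li, Y. Dong and Z. Lin. Convergence rate analysis of the AdamW-style Shampoo: Unifying one-sided and two-sided preconditioning. arXiv:2601.07326, 2026.
- I. Loshchilov and F. Hutter. Decoupled weight decay regularization. *ICLR*, 2019.
- D. Singh. The loss does not see the basis, but Adam does. arXiv:2608.05136, 2026.
- S. Xie, M. A. Mohamadi and Z. Li. Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. arXiv:2410.08198, 2024.
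- T. H. Zhang, L. Maes, A. Milligan, A. Jolicoeur-Martineau, I. Mitliagkas, D. Scieur, S. Lacoste-Julien and C. Guille-Escuret. Understanding Adam requires better rotation dependent assumptions. arXiv:2410.19964, 2024.
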